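# NONPARAMETRIC CHANGE ESTIMATION FROM QUANTIZED SENSOR REPORTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many sensors are needed to locate the largest change in a finite field when each sensor answers one short query, chosen with feedback. The results cover every class $\mathcal A$ of regions and both the $\mathcal A$-distance and the relative $\mathcal A$-distance. Under any restriction on the report channels, locating the change to accuracy $\epsilon$ takes at most $O(\log(2|\mathcal A|))$ times as many sensors as detecting a change of size $\Theta(\epsilon)$ from a worst-case known distribution. For $b$-bit reports, the information in a single report determines the number of sensors, up to this logarithm, a constant factor in $\epsilon$ and an additive $O(\epsilon^{-2})$. For one-bit reports and the $\mathcal A$-distance, we evaluate this information by a one-sided factorization norm. The same norm characterizes counting queries under sequentially interactive local privacy. For the relative distance on an $N\times N$ grid with $N\ge\epsilon^{-2}$ and small $\epsilon$, the number of sensors is $\epsilon^{-2}+2^{-b}\epsilon^{-4}$ for disks and axis-aligned rectangles and $\epsilon^{-2}+2^{-b}\epsilon^{-6}$ for slanted stripes, up to powers of $\log N$.

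*Index Terms* - Nonparametric change estimation, Relative $\mathcal A$-distance, Quantization with feedback, Factorization norm.

## 1. INTRODUCTION

This paper concerns change estimation in a field whose sensors cannot afford to transmit their locations. In the model of He, Tong and Swami [1], a fusion center twice collects the locations of alarmed sensors. From a class of candidate regions, it then selects the one whose probability has changed most, in absolute or in relative terms. The model assumes that every report carries an exact location. We ask how much of the location is needed.

Suppose that the center may put one question to each sensor, such as "which of these three cells, if any, are you in?" Two difficulties arise. Good cells depend on the distribution of the alarms, which is unknown. Also, the collections are consecutive, so the first must be quantized before the change has occurred.

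Neither difficulty is present when the center only tests for a departure from a known distribution. We show that together they cost at most a logarithmic factor. This reduces change estimation to a calculation about one report, which we carry out in several cases.

### 1.1. Related Work

The two distances are due to Kifer, Ben-David and Gehrke [2]. The estimation problem and its costs are from [1].[^1] Inference from quantized samples is well understood for unstructured discrete distributions; see Acharya, Canonne and Tyagi [3]. For a single linear functional under local privacy, Rohde and Steinberger [4] characterize the rate by a modulus of continuity, following Donoho and Liu [5].

For an arbitrary class of sets, the closest explicit results concern local privacy *without* feedback. Edmonds, Nikolov and Ullman [6] characterize the estimation of all probabilities in the class by the entrywise approximate $\gamma_2$ norm. Edmonds, Nikolov and Pitassi [7] do the same for agnostic learning. For protocols with feedback, both papers refer to characterizations through statistical queries, such as [8], which lose polynomial factors.

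The decision-estimation coefficient gives general bounds for interactive problems [9], including locally private ones (Chen and Rakhlin [10]). Our information quantity is of the same type. The upper bounds in that theory pay for the logarithm of the number of models, constraint sets or decisions. Our scheme summarizes a collection by the whole vector $(P(A))_{A\in\mathcal A}$, and the set of these vectors is far larger than $\mathcal A$. We nevertheless pay only $\log(2|\mathcal A|)$.

The method has several sources. Tests between convex hypotheses go back to Le Cam and Birgé; see [11]. Estimation by repeated tests appears in [4, 5]. Exponential weights with a minimax choice of experiment is exploration by optimization [12, 9]. The new step is to put weights on *pairs* of opposing hypotheses, through the product of their evidence. Our duality argument for the factorization norm follows the pattern of [6].

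[^1]: We do not use the class-free bounds in [1, Propositions 3 and 4]. Their proofs apply an inequality for a fixed set to a set selected from the data.

### 1.2. Summary of Results and Organization

Section 2 gives the reporting model. Section 3 defines the sample sizes and the information of a report. Section 4 constructs the estimator and bounds the sample sizes for every class and every family of channels (Theorem 1). Section 5 evaluates the bounds for one-bit and private reports under the $\mathcal A$-distance (Theorem 2), and for planar regions with any number of bits under the relative distance (Theorem 3). Section 6 concludes.

## 2. PROBLEM STATEMENT

The field $X$ is a finite set. The class $\mathcal A\subseteq 2^X$ contains at least one set other than $\emptyset$ and $X$. Put $L=\log(2|\mathcal A|)$. Collection $i\in\{1,2\}$ consists of $n$ locations drawn i.i.d. from an unknown distribution $P_i$, and the collections are independent.

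A *channel* $W(z|x)$ maps a location to a random report in a finite alphabet. The law of the report under $P$ is written $PW$. We fix a nonempty family $\mathcal W$ of admissible channels. Two examples are:

1. *$b$-bit reports:* all channels with $K=2^b$ outputs, where $b\ge1$.
2. *$\alpha$-private reports:* all channels with $W(z|x)\le e^\alpha W(z|x')$ for all $z,x,x'$.

A *scheme* polls each sensor once, and finishes the first collection before it starts the second. It chooses each sensor's channel from $\mathcal W$, using the earlier reports and its own randomness. Feedback to the sensors is not charged.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. For a signed measure $\mu$ we write $\mu(g)=\sum_x\mu(x)g(x)$.

## 3. ESTIMATION FORMULATION

Let $f$ be either of the two metrics on $[0,1]$ used in [1, 2]:
$$f_d(x,y)=|x-y|,\qquad f_\phi(x,y)=\frac{|x-y|}{\sqrt{(x+y)/2}},$$
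with $0/0=0$. Put $D(P,Q)=\max_{A\in\mathcal A}f(P(A),Q(A))$. This is the $\mathcal A$-distance when $f=f_d$ and the relative $\mathcal A$-distance when $f=f_\phi$. Note that $f_d\le f_\phi$.

Let $\psi(x)=x$ for $f_d$ and $\psi(x)=\sqrt x$ for $f_\phi$. For $s\in[0,1]$,
$$|\psi(x)-\psi(y)|\le f(x,y)\le2|\psi(x)-\psi(y)|,\tag{1}$$
$$\tfrac{s}{\sqrt2}\,f(x,y)\le f\big(y+s(x-y),\,y\big)\le f(x,y).\tag{2}$$
For $f_\phi$, the left side of (2) holds because $y+s(x-y)/2\le x+y$, and the right side holds because $f_\phi^2$ is convex. By Cauchy–Schwarz,
$$f_\phi\Big(\sum_i x_i,\sum_i y_i\Big)^2\le\sum_i f_\phi(x_i,y_i)^2.\tag{3}$$

**Definition 1 (Sample sizes).** *Each quantity below is the least $n$ for which the stated task can be done.*

1. *$n_{\rm loc}(\epsilon)$: output $\hat A\in\mathcal A$ whose linear cost $D(P_1,P_2)-f(P_1(\hat A),P_2(\hat A))$ has mean at most $\epsilon$, for all $P_1,P_2$.*
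2. *$n_{\rm est}(\epsilon)$: from one collection, output $\hat p:\mathcal A\to[0,1]$ with $\mathbb E\max_A f(\hat p(A),P(A))\le\epsilon$, for all $P$.*
3. *$n_{\rm det}(\epsilon)$: for every known $Q$, test $P=Q$ against $D(P,Q)\ge\epsilon$ from one collection, with both error probabilities at most $1/4$.*

We compare laws of reports by the triangular discrimination
$$\Delta(p,q)=\sum_z\frac{(p_z-q_z)^2}{p_z+q_z}=\frac12\sum_zf_\phi(p_z,q_z)^2 .$$
It is convex, is at most $2$, does not increase under a channel, and is at least $\frac12\|p-q\|_1^2$.

**Definition 2 (Information of a report).** *An $\epsilon$-prior is a pair $(Q,\pi)$, where $Q$ is a distribution on $X$ and $\pi$ is a finitely supported distribution on $\{P:D(P,Q)\ge\epsilon\}$. Its information is*
$$\sup_{W\in\mathcal W}\ \mathbb E_{P\sim\pi}\,\Delta(PW,QW).$$
*For $0<\epsilon\le1$, let $I(\epsilon)$ be the infimum of the information over all $\epsilon$-priors.*

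The function $I$ is nondecreasing and at most $2$. Its definition involves only one report, and the channel may depend on $Q$ and $\pi$.

## 4. CHANGE ESTIMATOR AND ITS SAMPLE SIZE

**Theorem 1.** *For every $X$, $\mathcal A$ and $\mathcal W$, for either metric, and for $0<\epsilon\le1/48$,*
$$\frac1{4I(48\epsilon)}\le n_{\rm est}(\epsilon)\le\frac{CL}{I(\epsilon/36)},$$
$$n_{\rm loc}(\epsilon)\le\frac{CL}{I(\epsilon/144)}\le 4CL\;n_{\rm det}(\epsilon/432).$$
*For $b$-bit reports, moreover,*
$$n_{\rm loc}(\epsilon)\ge\frac1{4I(13\epsilon)}-\frac2{\epsilon^2}.$$

The factor $L$ in the first line cannot be improved in general. For $\mathcal A=2^X$, $f=f_d$ and exact reports, we have $I(\epsilon)\ge2\epsilon^2$, while $n_{\rm est}(\epsilon)$ has the classical order $|X|/\epsilon^2$.

The proof uses three lemmas. We also use the minimax theorem in the following form [13]: if a real function is affine in each of two variables, both domains are convex, and one domain is compact and finite-dimensional, then infimum and supremum may be exchanged.

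**Lemma 1.** *For $0<u\le v\le1$, $I(u)\le2(u/v)I(v)$.*

*Proof:* If $u>v/2$, use monotonicity. Otherwise put $s=2u/v$, and replace every $P$ in a $v$-prior by $Q+s(P-Q)$. By (2) the result is a $u$-prior. By convexity its information is at most $s$ times the original. $\blacksquare$

**Lemma 2 (Simultaneous tests).** *Let $0<\eta\le1$ with $I(\eta)>0$, and let $0<\delta<1$. For $j=1,\dots,J$, let $H_j^0,H_j^1$ be nonempty closed convex sets of distributions on $X$. Suppose that for every $j$ and every $Q$, one of these two sets is contained in $\{P:D(P,Q)\ge\eta\}$. Then a scheme with*
$$n=\big\lceil 30\log(2J/\delta)/I(\eta)\big\rceil$$
*reports can reject one set of each pair so that, for every $P$, with probability at least $1-\delta$ no rejected set contains $P$.*

*Proof:* Write $I=I(\eta)$. A *probe* is a finitely supported random choice of a channel $W\in\mathcal W$ and of positive functions $e_j^0,e_j^1$ of its output, such that
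$$\mathbb E_P[e_j^i]\le1\quad\text{for all }i,j\text{ and all }P\in H_j^i.\tag{4}$$
Here $\mathbb E_P$ averages over the random choice, a location drawn from $P$, and the report. Mixtures of probes are probes.

*Step 1: one report.* We claim that for every probability vector $w$ on $\{1,\dots,J\}$, there is a probe with
$$\sum_jw_j\,\mathbb E_Q\Big[\frac1{e_j^0e_j^1}\Big]\le1-\frac I{10}\quad\text{for all }Q.\tag{5}$$
The left side is affine in the probe and in $Q$. By the minimax theorem, it suffices to show that for each fixed $Q$ its infimum over probes is at most $1-I/8$.

Fix $Q$, and let $H_j$ be a member of the $j$th pair that lies at distance at least $\eta$ from $Q$. For a channel $W$ and a function $t$ from its outputs to $[-1,1]$, put $p=PW$, $q=QW$ and
$$T(W,t;P)=\sum_z\big[2t_z(q_z-p_z)-t_z^2(q_z+p_z)\big].$$
Then $\max_tT(W,t;P)=\Delta(p,q)$. Any choice of $P_j\in H_j$, weighted by $w$, is an $\eta$-prior. Hence
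$$\sup_{W,t_1,\dots,t_J}\ \sum_jw_jT(W,t_j;P_j)\ge I .$$
Apply the minimax theorem again, now on the compact set $\prod_jH_j$. For every $I'<I$, it gives a finitely supported random choice of $(W,t_1,\dots,t_J)$ such that
$$\sum_jw_jT_j\ge I',\qquad T_j:=\min_{P\in H_j}\mathbb E\,T(W,t_j;P)\le2 .$$

Let $u_j=\exp(t_j/2)$ and $a_j=\max_{P\in H_j}\mathbb E_P[u_j]$. Since $e^{\pm t/2}\le1\pm t/2+t^2/4$ for $|t|\le1$,
$$a_j+\mathbb E_Q[1/u_j]\le2-T_j/4 .$$
If $T_j\ge0$, assign the function $u_j/a_j$ to $H_j$ and the constant $1$ to the other set of the pair. Then (4) holds, and by the inequality of arithmetic and geometric means,
$$\mathbb E_Q\Big[\frac1{e_j^0e_j^1}\Big]=a_j\,\mathbb E_Q[1/u_j]\le(1-T_j/8)^2\le1-T_j/8 .$$
If $T_j<0$, assign $1$ to both sets, and the final bound holds trivially. Averaging with weights $w$ and letting $I'\uparrow I$ proves the claim.

*Step 2: many reports.* Let $E_j^i$ be the product of the values of $e_j^i$ observed so far, initially $1$. Poll each new sensor with the probe of Step 1 for the weights
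$$w_j\propto\frac1{E_j^0E_j^1}.$$
At the end, reject from each pair a set with the larger $E_j^i$.

Let $P$ be the true distribution. By (5), the final value of $\Phi=\sum_j1/(E_j^0E_j^1)$ satisfies $\mathbb E\Phi\le Je^{-nI/10}$. Put $\lambda=2J/\delta$. Markov's inequality gives
$$\Pr\{\Phi>\lambda^{-2}\}\le J\lambda^2e^{-nI/10}\le\delta/2 .$$
When $\Phi\le\lambda^{-2}$, every rejected set has $E_j^i\ge\lambda$.

On the other hand, (4) gives $\mathbb E[E_j^i]\le1$ whenever $P\in H_j^i$, and at most $J$ of the sets contain $P$. The probability that one of them has $E_j^i\ge\lambda$ is therefore at most $J/\lambda=\delta/2$. $\blacksquare$

**Definition 3 (Estimator).** *Let $r_k=(2/3)^k$, and let $M$ be the least integer with $r_M\le\epsilon/4$. For each $A\in\mathcal A\setminus\{\emptyset,X\}$, maintain an interval for $\psi(P(A))$, initially $[0,1]$. At stage $k=0,\dots,M-1$ this interval is $[l_A,l_A+r_k]$. Apply Lemma 2, with fresh sensors, $\eta=r_k/6$ and $\delta=3^{k-M}$, to the pairs*
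$$\{P:\psi(P(A))\le l_A+r_k/3\},\qquad\{P:\psi(P(A))\ge l_A+2r_k/3\}.$$
*Delete the rejected third of each interval. Finally, choose $\hat p(A)$ with $\psi(\hat p(A))$ in the last interval, and use the known values for $\emptyset$ and $X$.*

*To estimate a change, run this procedure on each collection and output*
$$\hat A\in\arg\max_{A\in\mathcal A}f(\hat p_1(A),\hat p_2(A)).$$

The sets in each pair are convex, and their $\psi$-values are $r_k/3$ apart. So (1) verifies the hypothesis of Lemma 2.

**Lemma 3.** *Let $(Q,\pi)$ be an $\eta$-prior with information at most $\iota>0$. Then $n_{\rm est}(\eta/48)$ and $n_{\rm det}(\eta/3)$ exceed $1/(4\iota)$. So does $n_{\rm loc}(\eta/13)$, provided that*
$$\mathbb E_\pi f(P(B),Q(B))\le\eta/24\quad\text{for every }B\in\mathcal A.\tag{6}$$

*Proof:* Put $P'=(P+Q)/2$. By (2), $D(P',Q)\ge\eta/3$. For every channel,
$$\mathrm{KL}(QW\|P'W)\le\chi^2(QW\|P'W)=\tfrac12\Delta(PW,QW).$$
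Suppose $n\le1/(4\iota)$. Compare the transcript of a scheme, including its randomness, when the sensors follow $Q$ and when they follow $P'$. In the chain rule for KL divergence, the channels are distributed as under $Q$, so their law does not depend on $P$. The $\pi$-average of the divergence is therefore at most $n\iota/2$. By Pinsker's and Jensen's inequalities, the $\pi$-average of the total variation distance is at most $1/4$.

A test as in Definition 1 would force total variation at least $1/2$ for every $P'$. An estimate with mean error at most $\eta/48$ would force at least $3/4$, through the event $\{\max_Af(\hat p(A),Q(A))<\eta/6\}$. This proves the first two bounds.

For the third, take $P_1=Q$ and compare $P_2=Q$ with $P_2=P'$. The same total variation bound holds. Under $P_2=Q$, the output $\hat A$ is independent of $P\sim\pi$. By (2), (6) and Markov's inequality, the event
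$$f(P'(\hat A),Q(\hat A))\ge\eta/6$$
then has probability at most $1/4$. Under $P_2=P'$ it thus has probability at most $1/2$. Outside this event the linear cost is at least $\eta/6$. So for some $P'$ the mean cost is at least $\eta/12$. $\blacksquare$

*Proof:* [Theorem 1] Consider the estimator of Definition 3. The intervals are nested. If the first wrong rejection occurs at stage $k$, the final error is at most $2r_k$ by (1). Hence
$$\mathbb E\max_Af(\hat p(A),P(A))\le2r_M+\sum_{k<M}2r_k3^{k-M}\le4r_M\le\epsilon .$$
Lemma 1 gives $1/I(r_k/6)\le2(2/3)^{M-k}/I(r_M/6)$, and $r_M>\epsilon/6$. Since $I\le2$, rounding up at most doubles the length of a stage. The total number of sensors is at most
$$\frac{C}{I(\epsilon/36)}\sum_{k<M}(2/3)^{M-k}\big(L+M-k\big)\le\frac{CL}{I(\epsilon/36)} .$$

By the triangle inequality for $f$, the linear cost of $\hat A$ is at most twice the sum of the two estimation errors. Thus $n_{\rm loc}(\epsilon)\le n_{\rm est}(\epsilon/4)$. The bounds from below on $n_{\rm est}$ and $n_{\rm det}$ follow from Lemma 3 by letting $\iota\downarrow I(\eta)$.

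For the last assertion, put $\eta=13\epsilon$. If $I(\eta)\ge\eta^2/1152$, the claimed bound is negative. Otherwise take $\eta$-priors with information $\iota<\eta^2/1152$ tending to $I(\eta)$. The query $1\{x\in B\}$ is an admissible channel, so $\mathbb E_\pi f(P(B),Q(B))\le\sqrt{2\iota}\le\eta/24$. This is (6), and Lemma 3 applies. $\blacksquare$

## 5. PERFORMANCE ANALYSIS FOR SHORT REPORTS

We now evaluate $I$. All our bounds from above on $I$ use the following lemma.

**Lemma 4.** *Suppose that $(Q,\pi)$ satisfies*
$$\mathbb E_\pi\big(P(g)-Q(g)\big)^2\le\tau^2\,\mathrm{Var}_Q(g)\quad\text{for all }g:X\to\mathbb R.\tag{7}$$
*Then its information is at most $K\tau^2$ for $b$-bit reports, and at most $4\alpha^2\tau^2$ for $\alpha$-private reports with $\alpha\le1$. Also, $\mathbb E_\pi f(P(B),Q(B))\le\sqrt2\,\tau$ for every $B\subseteq X$.*

*Proof:* Let $g_z=W(z|\cdot)$ and $q_z=Q(g_z)$. Outputs with $q_z=0$ contribute nothing, by (7). Hence
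$$\mathbb E_\pi\Delta(PW,QW)\le\tau^2\sum_{z:\,q_z>0}\mathrm{Var}_Q(g_z)/q_z .$$
We always have $\mathrm{Var}_Q(g_z)\le q_z$. For a private channel, $\mathrm{Var}_Q(g_z)\le(e^\alpha-1)^2q_z^2\le4\alpha^2q_z^2$. For the last claim, use $f(x,y)^2\le2(x-y)^2/y$ and $g=1_B$. $\blacksquare$

### 5.1. One-Bit and Private Reports

In this subsection $f=f_d$. Let $\bar{\mathcal A}$ consist of the sets in $\mathcal A$ and their complements. For a real matrix $G$ indexed by $\bar{\mathcal A}\times X$, the norm $\gamma_2(G)$ is the least $\gamma$ such that $G(A,x)=\langle u_A,v_x\rangle$ for Euclidean vectors with $\|u_A\|\le\gamma$ and $\|v_x\|\le1$. Write $G_A$ for row $A$.

**Definition 4 (One-sided factorization norm).**
$$\Gamma(\epsilon)=\sup_Q\ \min\big\{\gamma_2(G):\ G_A\le1_A\text{ and }Q(1_A-G_A)\le\epsilon\text{ for all }A\in\bar{\mathcal A}\big\}.$$

For each $Q$ the minimum is a semidefinite program. The approximation need only be accurate on average under $Q$. It must lie below the indicator at every point, because a change can move mass to points that $Q$ does not charge.

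**Theorem 2.** *Let $f=f_d$ and $0<\epsilon\le c$. For every $X$ and $\mathcal A$, with one-bit reports,*
$$\frac{c\,\Gamma(C\epsilon)^2}{\epsilon^2}\le n_{\rm est}(\epsilon)\le\frac{CL\,\Gamma(c\epsilon)^2}{\epsilon^2}.$$
*The same bounds hold for $n_{\rm loc}(\epsilon)$ after subtracting $2/\epsilon^2$ from the left side. With $\alpha$-private reports, $0<\alpha\le1$, the bounds on $n_{\rm est}(\epsilon)$ hold with both sides divided by $\alpha^2$.*

The last statement is the counterpart, for protocols with feedback, of the characterization of counting queries in [6]. We first construct the hard prior.

**Lemma 5.** *For $0<\epsilon\le1/4$, there is an $(\epsilon/8)$-prior that satisfies (7) with $\tau=C\epsilon/\Gamma(\epsilon)$.*

*Proof:* We have $\Gamma(\epsilon)>0$, since $G=0$ is not feasible. If $\Gamma(\epsilon)\le24$, choose $A\in\mathcal A$ and points $x\in A$, $y\notin A$. Let $Q$ be uniform on $\{x,y\}$ and $P=Q+\epsilon(\delta_x-\delta_y)$. Then (7) holds with $\tau=2\epsilon$.

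Otherwise put $\gamma=\Gamma(\epsilon)/2>12$, and choose $Q$ for which the minimum in Definition 4 exceeds $\gamma$. The feasible polyhedron is disjoint from the compact ball $\{\gamma_2\le\gamma\}$. So there is a matrix $U$ with
$$\max_{\gamma_2(G)\le1}\langle U,G\rangle=1,\qquad\inf_{G\text{ feasible}}\langle U,G\rangle>\gamma .$$
Regard each row $U_A$ as a signed measure, and put $h_A=U_A(A)$. Let $m_A$ be the least $m\ge0$ with $U_A\le mQ$ pointwise. It exists because the infimum above is finite. Evaluating that infimum row by row gives
$$\sum_A(h_A-\epsilon m_A)>\gamma.\tag{8}$$

Rank-one matrices with entries in $[-1,1]$ have $\gamma_2\le1$. Hence $|\sum_As_AU_A(g)|\le\|s\|_\infty\|g\|_\infty$ for all $s,g$. For such a bilinear form, Grothendieck's factorization theorem [14] gives probability vectors $w$ and $\nu$ with $|\sum_As_AU_A(g)|\le2\|s\|_{L^2(w)}\|g\|_{L^2(\nu)}$. Equivalently, rows with $w_A=0$ vanish and
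$$\sum_{A:\,w_A>0}U_A(g)^2/w_A\le4\nu(g^2).\tag{9}$$

Keep the rows with $h_A-\epsilon m_A>\gamma w_A/2$. By (8), the sum $Z$ of $h_A$ over these rows exceeds $\gamma/2$. Draw a kept row with probability $h_A/Z$, and put $\mu_A=\epsilon U_A/h_A$. Then $\mu_A\le Q$ and $\mu_A(A)=\epsilon$. By (9),
$$\mathbb E\,\mu_A(g)^2=\frac{\epsilon^2}Z\sum_{A\text{ kept}}\frac{U_A(g)^2}{h_A}\le\frac{16\epsilon^2}{\gamma^2}\,\nu(g^2).\tag{10}$$
Taking $g=1$ shows that $|\mu_A(X)|\le\epsilon/2$ with probability at least $1-64/\gamma^2\ge1/2$. Condition on this event, which at most doubles the bound (10).

Now define
$$\bar Q=\tfrac12(Q+\nu),\qquad P_A=\bar Q-\tfrac14\big(\mu_A-\mu_A(X)\bar Q\big).$$
Each $P_A$ has total mass one, and it is nonnegative because $\mu_A\le2\bar Q$. Also $\bar Q(A)-P_A(A)\ge\epsilon/8$. Finally, $P_A(g)-\bar Q(g)=-\frac14\mu_A(g-\bar Q(g))$ and $\nu\le2\bar Q$. Thus (7) holds for $\bar Q$ with $\tau=2\epsilon/\gamma$. $\blacksquare$

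*Proof:* [Theorem 2] The lower bounds follow from Lemmas 4 and 5 and Theorem 1.

For the upper bounds, let $(Q,\pi)$ be a $2\epsilon$-prior, and take $G$ optimal for $Q$ in Definition 4. Factor it with $\|u_A\|\le\Gamma(\epsilon)$ and, by adding a coordinate, $\|v_x\|=1$. Each $P$ in the support of $\pi$ has a set $A\in\bar{\mathcal A}$ with $Q(A)-P(A)\ge2\epsilon$. For this set,
$$Q(G_A)-P(G_A)\ge Q(A)-\epsilon-P(A)\ge\epsilon .$$
Hence $y=\sum_x(Q(x)-P(x))v_x$ has norm at least $\epsilon/\Gamma(\epsilon)$.

Let $\xi$ be a standard Gaussian vector, and use the one-bit query $\sigma(x)=\operatorname{sign}\langle\xi,v_x\rangle$. Since $\mathbb E[\xi\sigma(x)]=\sqrt{2/\pi}\,v_x$, Bessel's inequality gives
$$\mathbb E_\xi\big(Q(\sigma)-P(\sigma)\big)^2\ge\tfrac2\pi\|y\|^2 .$$
For this query, $\Delta(PW,QW)\ge\frac12(Q(\sigma)-P(\sigma))^2$. Averaging over $P$ and fixing a good $\xi$ yields $I(2\epsilon)\ge c\epsilon^2/\Gamma(\epsilon)^2$.

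For privacy, report a random sign with mean $\tanh(\alpha/2)\,\sigma(x)$. This channel is $\alpha$-private, and the bound is multiplied by $\tanh^2(\alpha/2)\ge c\alpha^2$. Theorem 1 completes the proof. $\blacksquare$

For example, for axis-aligned rectangles on an $N\times N$ grid, dyadic decomposition gives $\Gamma(\epsilon)=O(\log^2N)$. One bit per sensor then preserves the order $\epsilon^{-2}$ up to logarithms. We show next that this fails for the relative distance.

### 5.2. Planar Regions and the Relative Distance

Let $X=\{1,\dots,N\}^2$, and identify regions with their traces on $X$. A stripe is the region between two parallel lines.

**Theorem 3.** *Let $f=f_\phi$ and $N^{-1/2}\le\epsilon\le c$. For every $b\ge1$, with $b$-bit reports,*
$$c\big(\epsilon^{-2}+2^{-b}\epsilon^{-s}\big)\le n_{\rm loc}(\epsilon)\le C\big(\epsilon^{-2}+2^{-b}\epsilon^{-s}\big)\log^kN,$$
*where $s$ and $k$ are as follows.*

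| Class $\mathcal A$ | $s$ | $k$ |
|---|---|---|
| Disks | 4 | 2 |
| Axis-aligned rectangles, or axis-aligned stripes | 4 | 8 |
| Stripes of arbitrary direction, or triangles | 6 | 1 |

Thus the exact-report order $n\approx\epsilon^{-2}$ is retained with $\log_2n$ bits per sensor in the first two rows and $2\log_2n$ bits in the third. Up to $O(\log\log N)$ bits, these lengths are necessary.

A set *splits* a cell if it contains some but not all of its points. We use two results from computational geometry. Each holds for any finite planar set $X$ and any finitely supported random region $A$.

* *Cuttings* [15, 16]. If $A$ is a random disk, stripe or triangle and $r\ge1$, then $X$ has a partition into $O(r^2)$ cells, each split with probability at most $1/r$.
* *Shallow cuttings* [17]. If $A$ is a random disk and $0<t\le1$, then $\{x\in X:\Pr(x\in A)\le t\}$ has a partition into $O(1/t)$ cells, each split with probability at most $t$.

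The first is the cutting lemma for the bounding lines or circles. The second is the shallow cutting lemma in $\mathbb R^3$, after the lifting $x\mapsto(x,\|x\|^2)$. The weighted forms follow by taking many perturbed copies of each region, with unchanged traces and with boundaries that avoid $X$.

**Lemma 6.** *Let $Q$ be fixed, and let $(P,A)$ be a random pair with $f_\phi(P(A),Q(A))\ge\epsilon$. For a fixed partition of $X$ into at most $m$ cells, let $S(A)$ be the $Q$-mass of the cells split by $A$. Put $p(A)=\max\{\epsilon^2,Q(A)\}$. If*
$$\Pr\big\{S(A)\le\epsilon\sqrt{p(A)}/16\big\}\ge1/2,\tag{11}$$
*then some $b$-bit channel has $\mathbb E\,\Delta(PW,QW)\ge c\epsilon^2\min\{1,K/m\}$.*

*Proof:* Let $A^-\subseteq A\subseteq A^+$ be the largest and smallest such unions of cells. On the event in (11),
$$\sqrt{Q(A^+)}-\sqrt{Q(A^-)}\le\min\Big\{\sqrt{S(A)},\ \frac{S(A)}{\sqrt{Q(A)}}\Big\}\le\frac\epsilon4 .$$
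By (1), $|\sqrt{P(A)}-\sqrt{Q(A)}|\ge\epsilon/2$. Take $B=A^+$ if $P(A)>Q(A)$, and $B=A^-$ otherwise. Then $|\sqrt{P(B)}-\sqrt{Q(B)}|\ge\epsilon/4$. By (1) and (3), the triangular discrimination between the two vectors of cell probabilities is at least $\epsilon^2/32$.

As in [3], group the cells into $\lceil m/(K-1)\rceil$ blocks of at most $K-1$ cells. The channel for a block reports the sensor's cell if it belongs to the block, and a spare symbol otherwise. The discriminations of these channels add up to at least that of the whole partition. Choose the block with the largest mean. $\blacksquare$

*Proof:* [Theorem 3] All the classes have bounded VC dimension, so $L=O(\log N)$. For the upper bounds it suffices, by Theorem 1, to bound $I$ from below. Fix an $\epsilon$-prior, and attach to each $P$ a set $A$ with $f_\phi(P(A),Q(A))\ge\epsilon$.

*Upper bound for stripes and triangles.* A cutting with $r=32/\epsilon^2$ has $O(\epsilon^{-4})$ cells and $\mathbb ES(A)\le\epsilon^2/32$. Markov's inequality gives (11). Hence $I(\epsilon)\ge c\min\{\epsilon^2,K\epsilon^6\}$.

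*Upper bound for disks.* For some dyadic $p\in[\epsilon^2,1]$, the event $p(A)\in(p/2,p]$ has probability at least $c/\log(2/\epsilon)$. Condition on it, and put
$$h(x)=\Pr(x\in A),\qquad\rho=\epsilon/(96\sqrt p).$$
Then $Q(h)\le p$.

For each dyadic $t\in[p,1]$, consider the points with $\max\{h(x),p\}\in(t/2,t]$. A shallow cutting divides them into $O(1/t)$ groups, each split with probability at most $t$. Subdivide each group by a cutting with $r=2/\rho$, taken for the conditional law of $A$ given that it splits the group. The total number of cells is
$$\sum_tO(t^{-1}\rho^{-2})=O(p^{-1}\rho^{-2})=O(\epsilon^{-2}).$$
The cell containing $x$ is split with probability at most $t\rho/2\le\rho(h(x)+p)$. Therefore $\mathbb ES(A)\le2\rho p=\epsilon\sqrt p/48$, which gives (11). Removing the conditioning, we obtain on any finite planar set
$$I(\epsilon)\ge\frac{c\min\{\epsilon^2,K\epsilon^4\}}{\log(2/\epsilon)}.\tag{12}$$

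*Upper bound for axis-aligned classes.* Let $\ell=\lceil\log_2N\rceil+1$. Each rectangle is a disjoint union of at most $4\ell^2$ dyadic rectangles. By (3), one of them has relative change at least $\epsilon/(2\ell)$. There are $\ell^2$ dyadic shapes, so one shape occurs with probability at least $\ell^{-2}$.

The rectangles of this shape partition $X$. Collapse each to a point. They become singletons, which are traces of disks. Applying (12) with $\epsilon/(2\ell)$ gives $I(\epsilon)\ge c\min\{\epsilon^2,K\epsilon^4\}/\log^7N$, whenever $\epsilon$ is at least a constant multiple of $N^{-1/2}$.

*Lower bound for all classes.* Let $m=\lfloor(26\epsilon)^{-2}\rfloor$, and let $Q$ be uniform on $m$ points of one row. Every class in the table isolates each of these points. For a uniformly chosen point $j$, put
$$P=Q+(\delta_j-Q)/m .$$
The relative change at $j$ is at least $1/(2\sqrt m)\ge13\epsilon$, and (7) holds with $\tau=1/m$. Also $\Delta(P,Q)\le\chi^2(P\|Q)\le1/m$. By Lemma 4, the information is at most $\min\{K/m^2,1/m\}$, and (6) holds with $\eta=13\epsilon$ when $\epsilon$ is small. Lemma 3 gives
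$$n_{\rm loc}(\epsilon)\ge c\max\{\epsilon^{-2},\epsilon^{-4}/K\}.$$

*Lower bound for stripes and triangles.* Let $m=\lfloor(39\epsilon)^{-2}\rfloor$, and let $Q$ be uniform on $Y=\{1,\dots,m\}\times\{1,\dots,3m\}\subseteq X$. Draw $(a,u)$ uniformly from $[0,1]\times[2,m+2]$. Put $j_i=\lceil ai+u\rceil$ and
$$P=Q+\frac1{3m^2}\sum_{i=1}^m\big(\delta_{(i,j_i)}-\delta_{(i,j_i-1)}\big).$$
This random distribution takes finitely many values. The points $(i,j_i)$ form the trace on $Y$ of a stripe, and hence also of a long triangle. Their mass rises from $1/(3m)$ to $2/(3m)$, so the relative change is at least $1/(3\sqrt m)\ge13\epsilon$.

To verify (7), we use the standard $L^2$ smoothing argument for the Radon transform. Let $g$ vanish outside $Y$, and define
$$g_i(v)=g(i,\lceil v\rceil),\qquad F_a(u)=\sum_{i=1}^m\big[g_i(ai+u)-g_i(ai+u-1)\big].$$
For $\zeta\ne0$, covering $[0,|\zeta|]$ by whole periods gives
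$$\int_0^1\Big|\sum_ic_ie^{2\pi\mathrm i\,ai\zeta}\Big|^2da\le\Big(1+\frac1{|\zeta|}\Big)\sum_i|c_i|^2 .$$
Moreover, $4\sin^2(\pi\zeta)(1+1/|\zeta|)\le4+4\pi<17$. Plancherel's theorem therefore yields
$$\int_0^1\!\!\int_{\mathbb R}F_a(u)^2\,du\,da\le17\sum_i\|g_i\|_2^2=51m^2\,Q(g^2).$$
Since $P(g)-Q(g)=F_a(u)/(3m^2)$ and $(a,u)$ has density $1/m$,
$$\mathbb E\big(P(g)-Q(g)\big)^2\le6m^{-3}Q(g^2).$$
Centering $g$ on $Y$ gives (7) with $\tau^2=6m^{-3}$. For small $\epsilon$, Lemmas 3 and 4 now give $n_{\rm loc}(\epsilon)\ge c\epsilon^{-6}/K$. $\blacksquare$

## 6. CONCLUSION

With feedback, restricting the reports makes change estimation at most logarithmically harder than detection against a worst-case known distribution. The reduction holds for every class on a finite field and for both distances. It leads to an explicit characterization for one-bit and private reports under the $\mathcal A$-distance, and to the exponents for the standard planar classes under the relative distance.

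For the designer, both the distance and the shape of the regions affect the report length. Axis-aligned rectangles need only one bit under the $\mathcal A$-distance, but about $\log_2n$ bits under the relative distance. Allowing stripes to tilt doubles the latter figure. Our general scheme uses one round of feedback per sensor and solves a minimax problem in each round. We have not shown that it can be made computationally efficient, nor determined how few rounds suffice.
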